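# Accelerated Variance Reduction Is Optimal under Random Access with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated variance reduction minimizes a finite sum with $n$ terms and condition number $\kappa\ge n$ using $O(\sqrt{n\kappa}\ln\frac1\epsilon)$ reads of the data and a few stored vectors. Oracle lower bounds cannot show that this is optimal for ridge or logistic regression, because a single gradient reveals a whole datum. We prove optimality with memory as the only restriction. The algorithm may choose adaptively which datum to read, see it exactly, reread it, and compute without limit. For every fixed ratio $\kappa/n\ge2$, every fixed small $\epsilon$, and all large $n$, it needs $\Omega(\sqrt{n\kappa}\ln\frac1\epsilon)$ reads unless it stores $n^2/\mathrm{polylog}\,n$ bits, nearly the size of the data set. The hard problem is ridge regression with an $n\times n$ Gaussian design, and the bound extends to logistic regression.

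## 1 Introduction

Consider the empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Let $\kappa:=L/\mu$, and let $x^*$ be the minimizer. SVRG [Johnson and Zhang, 2013] and SARAH [Nguyen et al., 2017] reach accuracy $\epsilon$ with $O((n+\kappa)\ln\frac1\epsilon)$ component gradients. Katyusha [Allen-Zhu, 2018] improves this to

$$O\big((n+\sqrt{n\kappa})\ln\tfrac1\epsilon\big).\tag{2}$$

All three store a constant number of vectors.

Li, Wang and Giannakis [2019] showed that the performance of SVRG and SARAH depends on the step size, the inner loop length and the averaging weights, and gave rules for choosing them with little tuning. Their work raises the question of how much adaptivity can achieve in the end. An algorithm could also decide which datum to read next, cache some data, or build a preconditioner. Can any of this beat (2) on the regression problems for which these methods are used?

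The customary answer is the matching lower bound for the incremental first-order oracle (IFO), due to Woodworth and Srebro [2016]; see also Agarwal and Bottou [2015] and Lan and Zhou [2018]. That answer does not cover linear models. For ridge or logistic regression with datum $(a_i,b_i)$, the gradient $\nabla f_i(0)$ is a known multiple of $b_ia_i$. Thus $n$ oracle calls determine $f$, whatever $\kappa$ and $\epsilon$ are. The obstacle to exploiting this is the memory needed to hold the data, which suggests the following model.

**Definition 1.** An *$(S,T)$-algorithm* keeps a state in $\{0,1\}^S$. In each of $T$ steps it chooses an index $i$ as a function of its state and reads $(a_i,b_i)$ exactly. It then replaces its state by an arbitrary measurable function of the old state and that datum. Its output $\hat x\in\mathbb R^d$ is a function of the final state. All these functions may depend on the step number, on the problem parameters, and on a random seed that is not charged to memory.

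Earlier lower bounds for regression restrict either the updates or the access to the data. Arjevani and Shamir [2016] treat oblivious update rules, and Braverman et al. [2020] treat matrix-vector queries. Dagan, Kur and Shamir [2019] prove that a single pass requires $\Omega(d^2)$ memory. For fresh samples that are never revisited, Sharan, Sidford and Valiant [2019] prove that subquadratic memory forces $\Omega(d\ln\ln\frac1\epsilon)$ samples. This was improved to $\Omega(d\ln\frac1\epsilon)$ [OpenAI, 2026], and neither bound grows with the condition number. The memory-query tradeoffs of Marsden et al. [2022] and Menart, Nikolov and Shamir [2026] concern first-order oracles for nonsmooth objectives. We know of no earlier lower bound matching (2) in the model of Definition 1.

The paper makes the following contributions.

- We prove that (2) is optimal for ridge and logistic regression among all $(S,T)$-algorithms with $S\le n^2/\mathrm{polylog}\,n$, when $\kappa/n$ and $\epsilon$ are fixed and $n$ is large.
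- The bound holds on the average case. For a Gaussian design, each such algorithm with too few reads fails with probability tending to one.
- We give a method for handling repeated adaptive reads. It expands $x^*$ in products of blocks of data and bounds the correlation of the output with each product separately.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $A$ has rows $a_i^\top$, and $A_I$ consists of the rows indexed by $I$. Shannon entropy $\mathrm{Ent}$ and relative entropy $\mathrm{KL}$ are in nats.

## 2 Preliminaries

### 2.1 Basic Assumptions

**Assumption 1.** We have $d=n$. The features $a_i\sim\mathcal N(0,\mathrm{Id}/n)$ are independent, and the labels $b_i\in\{\pm1\}$ are fixed. For a constant $\lambda\in(0,1]$,

$$f_i(x)=\tfrac12(\langle a_i,x\rangle-b_i)^2+\tfrac\mu2\|x\|^2,\qquad \mu=\lambda/n.$$

Then $x^*=(A^\top A+\lambda\,\mathrm{Id})^{-1}A^\top b$. With probability tending to one we may take $L=2$, so that $\kappa=2n/\lambda$. Define $q\in(0,1)$ by $q+1/q=2+\lambda$. It satisfies $q\ge0.38$ and $\ln(1/q)\le\sqrt\lambda$.

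### 2.2 Recap of Gaussian Tools

We use four standard facts.

- **(F1)** Let a $k\times n$ matrix, $k\le n$, have independent $\mathcal N(0,1/n)$ entries. Its singular values are within $\sqrt{k/n}+u$ of $1$, except with probability $2e^{-nu^2/2}$ [Davidson and Szarek, 2001].
- **(F2)** If a random vector $Z$ has relative entropy $D$ with respect to $\mathcal N(0,\mathrm{Id}/n)$, it can be coupled with $Z^\circ\sim\mathcal N(0,\mathrm{Id}/n)$ so that $\mathbb E\|Z-Z^\circ\|^2\le2D/n$ [Talagrand, 1996].
- **(F3)** For the same $Z$ and the projection $P_V$ onto a fixed subspace $V$, we have $\mathbb E\|P_VZ\|^2\le(2\dim V+4D)/n$. This follows from (F2).
- **(F4)** For a polynomial $F$, the Gaussian Poincaré inequality gives $\operatorname{Var}F(A)\le\frac1n\mathbb E\|\nabla F(A)\|_F^2$.

Fix $\beta\in(0,\frac14)$. By (F1) and a union bound, with probability $1-e^{-\Omega(n)}$,

$$\|A\|\le3\quad\text{and}\quad\|A_IA_I^\top-\mathrm{Id}\|\le\eta_0(\beta)\ \text{ whenever }|I|\le2\beta n,\tag{3}$$

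where $\eta_0(\beta)=O(\sqrt{\beta\ln(1/\beta)})$. The *good event* is that (3) holds for the finitely many values of $\beta$ in use. Its complement contributes $o(1)$ to the expectation of any fixed polynomial in $\|A\|$.

## 3 A Lower Bound for Memory-Efficient ERM

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\lambda\in(0,1]$ and $p>0$ there is $c_*=c_*(\lambda,p)$ such that, under Assumption 1, every sequence of $(S,T)$-algorithms with $T\le pn$ and $S\le n^2/(\ln n)^{c_*}$ satisfies*

$$\lim_{n\to\infty}\mathbb P\Big(\|\hat x-x^*\|\ge\tfrac12e^{-C\sqrt\lambda\,(p+1)}\|x^*\|\Big)=1.$$

Since $\sqrt\lambda=\sqrt{2n/\kappa}$, the exponent has the same order as the rate of accelerated variance reduction. The next two corollaries express this as a complexity bound.

**Corollary 1 (Ridge regression).** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Fix $K\ge2$ and $0<\epsilon\le\min\{\epsilon_0,1/K\}$, and let $\kappa=Kn$. Suppose an $(S,T)$-algorithm achieves*

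$$f(\hat x)-f(x^*)\le\epsilon\,\big(f(0)-f(x^*)\big)$$

*with probability at least $1/2$ on every ridge regression problem with $n$ data, $d\le n$, and $L/\mu\le\kappa$. If $S\le n^2/(\ln n)^{c_*}$, where $c_*=c_*(K,\epsilon)$, and $n\ge n_0(K,\epsilon)$, then*

$$T\ge c\sqrt{n\kappa}\,\ln\tfrac1\epsilon.$$

**Corollary 2 (Logistic regression).** *For even $n$, Corollary 1 also holds for the components $f_i(x)=\ln(1+e^{-b_i\langle a_i,x\rangle})+\frac\mu2\|x\|^2$.*

Three remarks explain the scope of these results.

i) The algorithm may know $L$, $\mu$ and $\epsilon$. The bounds therefore cover every rule for step sizes, loop lengths, averaging and sampling, as well as any cache, sketch or quasi-Newton model that fits in memory. The upper bound (2) matches them. As usual, (2) counts memory in vectors and ignores rounding.

ii) The memory restriction is necessary up to logarithmic factors. With $O(n^2\ln n)$ bits, an algorithm can store the data accurately and stop after $n$ reads.

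iii) The results are asymptotic. The parameters $K$ and $\epsilon$ are arbitrary but fixed, and our $c_*$ and $n_0$ grow very quickly with them. We prove nothing for $\kappa/n$ polynomial in $n$. That case would require a polynomially superlinear time bound for branching programs whose output fits in memory, well beyond known bounds such as those of Beame et al. [2003].

## 4 Why Adaptivity Cannot Save Reads

This section states the lemmas behind Theorem 1. All proofs are in the appendix. By fixing the seed, we may assume that the algorithm is deterministic and makes exactly $\lfloor pn\rfloor$ reads.

### 4.1 Depth Vectors

For $I\subseteq[n]$, put

$$H_I:=\sum_{i\in I}\big(a_ia_i^\top-\tfrac1n\mathrm{Id}\big),\qquad u_I:=\tfrac1{\sqrt n}\sum_{i\in I}b_ia_i.$$

Partition $[n]$ into $Q$ fixed *groups* whose sizes differ by at most one, where $Q$ is a large constant. A *path of depth $k$* is a sequence $\pi=(g_1,\dots,g_{k+1})$ of distinct groups. Define

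$$y_\pi:=H_{g_1}\cdots H_{g_k}u_{g_{k+1}},\qquad y_k:=\sum_{\pi\text{ of depth }k}y_\pi,\qquad y_{-1}:=0.$$

Write $Z\approx Z'$ if $\lim_{Q\to\infty}\limsup_{n\to\infty}\mathbb E\|Z-Z'\|^2=0$.

**Lemma 1.** *For fixed $k,l\ge0$,*

$$A^\top Ay_k\approx y_{k+1}+2y_k+y_{k-1},\qquad\langle y_k,y_l\rangle\approx\mathbf 1\{k=l\}.$$

*Moreover, with $\alpha_k:=q(-q)^k$, for every $k_0$,*

$$\limsup_{Q\to\infty}\limsup_{n\to\infty}\mathbb E\Big\|\frac{x^*}{\sqrt n}-\sum_{k\le k_0}\alpha_ky_k\Big\|^2\le\frac{2q^{2k_0}}{\lambda^2}.$$

The tridiagonal matrix of the classical lower bound [Nesterov, 2004] thus appears inside a Gaussian design. Sums over paths of this kind are familiar from the analysis of message passing [Bayati, Lelarge and Montanari, 2015]. We will show that $\hat x$ is almost orthogonal to $y_k$ once $k$ exceeds a constant multiple of $p+1$.

### 4.2 Windows and Segments

The first estimate concerns paths in which every factor is restricted to a small set of rows.

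**Lemma 2.** *There is an absolute constant $\beta>0$ such that, on the good event, for all $k\ge1$ and all sets $I_1,\dots,I_k$ of size at most $\beta n$,*

$$\Big\|\sum_{(g_1,\dots,g_{k+1})\text{ distinct}}H_{g_1\cap I_1}\cdots H_{g_k\cap I_k}u_{g_{k+1}}\Big\|\le2^{11}16^{-k}.$$

Fix this $\beta$. Cut the run into $W:=\lceil p/\beta\rceil+1$ consecutive *windows* of at most $\beta n$ reads. Cut each window into *segments* of at most $\gamma n$ reads, where the small constant $\gamma$ is chosen later. The number $r$ of segments does not depend on $n$.

The *trace* $\Pi_w$ records, for each segment in windows $1,\dots,w$, the set of rows read and the state at the end of the segment. Hence

$$\mathrm{Ent}(\Pi_W)\le r(S+n).\tag{4}$$

The *type* $\tau_w(i)$ is the set of segments in windows $1,\dots,w$ that read row $i$. A *class* is a set

$$\Gamma(g,\sigma,w):=\{i\in g:\tau_w(i)=\sigma\},$$

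and it is determined by $\Pi_w$. Conditioning on a trace and sorting inputs by type is the basic device of branching program lower bounds [Borodin, Razborov and Smolensky, 1993; Beame, Jayram and Saks, 2001]. A single class has too little influence on $x^*$ to give a sharp bound. We therefore use linearity to sum over all sequences of classes.

### 4.3 Fresh Vectors

We need a notion of unpredictability that survives short hints. For a $\sigma$-field $\mathcal F$ and $h\ge0$, define

$$\|z\|_{\mathcal F,h}:=\sup\ \mathbb E\langle\phi,z\rangle.$$

The supremum is over discrete functions $M$ of $A$ with $\mathrm{Ent}(M\mid\mathcal F)\le h$, and over $(\mathcal F,M)$-measurable $\phi$ with $\|\phi\|\le1$. This is a seminorm. It is at most $\mathbb E\|z\|$, and it is nondecreasing in $\mathcal F$ and $h$.

**Definition 2.** Let $\Gamma=\Gamma(g,\sigma,w)$. A random vector $z$, indexed by $n$, is *$m$-fresh for $(\Gamma,w)$* if $\|z\|_{\mathcal F,h}\to0$ for $\mathcal F=(\Pi_w,A_{\Gamma^c})$ and $h=n/(\ln n)^m$. It is *tame* if $\|z\|\le(1+\|A\|^2)^k$ for some constant $k$.

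Unread rows create fresh vectors.

**Lemma 3.** *Let $\Gamma=\Gamma(g,\emptyset,w)$, and let $z$ be a tame function of the rows outside $g$. Then $H_\Gamma z$ is $1$-fresh for $(\Gamma,w)$.*

Freshness then passes through any class that was last read while its input was still fresh.

**Lemma 4.** *Let $w'\le w$ and $g\ne g'$. Let $\sigma,\sigma'$ be disjoint sets of segments in windows $1,\dots,w'$. Put $J=\Gamma(g',\sigma',w')$ and $I^\circ=\Gamma(g,\sigma,w)$. Suppose that $z$ is a tame function of $\Pi_{w'}$ and the rows outside $g$, and that $z$ is $m$-fresh for $(J,w')$. If $\mathrm{Ent}(\Pi_W)\le n^2/(\ln n)^{7(m+2)}$, then $H_{I^\circ}z$ is $(3m+6)$-fresh for $(I^\circ,w)$.*

Lemma 4 contains the main difficulty. After window $w'$, the algorithm may learn $z$ and use it to decide which rows to reread. If it has stored a sum of rows, rereading some of them reveals the sum of the others. With a lucky choice of rows, that remaining sum correlates with $z$, so a union bound over the choices fails. The proof shows that an algorithm choosing one row at a time cannot find a lucky choice. A related question arises for succinct matrix-vector data structures [Chakraborty, Kamma and Larsen, 2018].

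### 4.4 Deep Vectors Are Out of Reach

Follow a path backwards in time. Move to the last window in which its first factor was read, then to the last window up to that one in which its second factor was read, and so on. If this never fails, Lemma 2 applies. Otherwise we meet unread rows, and Lemmas 3 and 4 apply. This gives the following.

**Proposition 1.** *Fix $p$, $k\ge1$ and $Q>k$. Let $\phi=\hat x/\|\hat x\|$, with $\phi=0$ if $\hat x=0$. If $T\le pn$ and $S\le n^2/(\ln n)^{28\cdot3^k}$, then*

$$\mathbb P\big(|\langle\phi,y_k\rangle|>2^{W+12}8^{-k}\big)\to0.$$

The coefficients of $x^*$ decay only like $q^k$, and Theorem 1 follows by comparing the two rates.

## 5 Conclusions

For fixed $\kappa/n$ and $\epsilon$, accelerated variance reduction uses the optimal number of reads for ridge and logistic regression, up to an absolute constant, among all algorithms that cannot store nearly all the data. Tuning and adaptive sampling can help on particular data sets, but they cannot improve this worst-case order. It remains open to prove the same bound when $\kappa/n$ grows polynomially with $n$.

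# Appendix

## A Properties of Depth Vectors

### A.1 Proof of Lemma 1

Put $\theta_g=|g|/n\le2/Q$. For a fixed vector $v$, the Gaussian fourth moment formula gives $\mathbb EH_g=0$ and

$$\mathbb E[(H_gv)(H_gv)^\top]=\frac{\theta_g}n\big(\|v\|^2\mathrm{Id}+vv^\top\big)\preceq\frac{2\theta_g\|v\|^2}n\mathrm{Id}.\tag{5}$$

Also $\mathbb Eu_g=0$ and $\mathbb E\|u_g\|^2=\theta_g$. A path of depth $k$ therefore has $\mathbb E\|y_\pi\|^2\le(4/Q)^{k+1}$.

Integrating out any one group of $\pi$ sends $y_\pi$ to zero. Hence paths that use different sets of groups are orthogonal in $L^2$. Each set has $(k+1)!$ orderings, so $\mathbb E\|y_k\|^2=O_k(1)$ uniformly in $Q$. The same bound holds for $y_k^g$, the sum over the paths of depth $k$ that avoid $g$.

**The recurrence.** For $k\ge1$, write

$$y_k=y_k^g+H_gy_{k-1}^g+e^g,$$

where $e^g$ collects the paths that contain $g$ in a position other than the first.

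For such a path, apply (5) to its first factor, which is independent of $A_g$ and of the remaining factors. Since $\|A_g\|_F^2\le|g|\|A\|^2$, this gives $\mathbb E\|A_gy_\pi\|^2=O_k(Q^{-k-2})+o(1)$. The vectors $A_gy_\pi$ are still orthogonal for different sets of groups, because two such sets differ in a group other than $g$. There are at most $Q^k$ such sets. Thus

$$\sum_g\mathbb E\|A_ge^g\|^2=O_k(1/Q)+o(1).$$

Next, $A_gH_g=(A_gA_g^\top-\theta_g\mathrm{Id})A_g$. By (3), the matrix in parentheses is within $\eta_0(1/Q)+2/Q$ of the identity. By independence, $\sum_g\mathbb E\|A_gy_{k-1}^g\|^2=O_k(1)$.

It follows that $Ay_k$ is $\approx$ the vector with blocks $A_g(y_k^g+y_{k-1}^g)$. Multiplying by $A^\top$ gives

$$A^\top Ay_k\approx y_{k+1}+\sum_g\theta_gy_k^g+y_k+\sum_g\theta_gy_{k-1}^g.$$

In $\sum_g\theta_gy_k^g$, each path has coefficient $1-O_k(1/Q)$, so this sum is $\approx y_k$. This proves the recurrence for $k\ge1$.

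For $k=0$, we have $A_gy_0=A_gy_0^g+A_gA_g^\top b_g/\sqrt n$. The same argument gives $A^\top Ay_0\approx y_1+2y_0$.

**Orthonormality.** We have $\mathbb E\langle y_k,y_l\rangle=0$ for $k\ne l$, and $\mathbb E\|y_0\|^2=1$. By the recurrence,

$$\mathbb E\|y_{k+1}\|^2\approx\mathbb E\langle A^\top Ay_k,y_{k+1}\rangle=\mathbb E\langle y_k,A^\top Ay_{k+1}\rangle\approx\mathbb E\|y_k\|^2.$$

For fixed $Q$, the gradient of $\langle y_k,y_l\rangle$ in $A$ has Frobenius norm bounded by a fixed polynomial in $\|A\|$. By (F4), the variance of $\langle y_k,y_l\rangle$ is $O(1/n)$.

**The solution.** With $\alpha_{-1}:=0$, the coefficients satisfy $\alpha_{k+1}+(2+\lambda)\alpha_k+\alpha_{k-1}=\mathbf 1\{k=0\}$. Hence

$$(A^\top A+\lambda\,\mathrm{Id})\sum_{k\le k_0}\alpha_ky_k\approx y_0+\alpha_{k_0}y_{k_0+1}-\alpha_{k_0+1}y_{k_0}.$$

Since $y_0=A^\top b/\sqrt n$ and $\|(A^\top A+\lambda\,\mathrm{Id})^{-1}\|\le1/\lambda$, the last claim follows. ∎

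### A.2 Proof of Lemma 2

Let $\mathcal H=\bigoplus_{i\in[n]}(\mathbb R\oplus\mathbb R^n)$, and define $B:\mathbb R^n\to\mathcal H$ by

$$(Bx)_i=\big(\langle a_i,x\rangle,\ x/\sqrt n\big).$$

Let $P_I$ project onto the summands indexed by $I$, and let $E$ project onto the scalar coordinates. Put $D=2E-\mathrm{Id}$ and $G=BB^\top$. Then

$$H_I=B^\top DP_IB,\qquad u_I=B^\top DP_I\xi,\tag{6}$$

where $\xi$ is the unit vector with $\xi_i=(b_i/\sqrt n,0)$.

On the good event, $\|G\|=\|B\|^2\le10$. Moreover,

$$\|P_I(G-E)P_J\|\le\eta(\beta):=\eta_0(\beta)+7\sqrt\beta\qquad\text{whenever }|I|,|J|\le\beta n.\tag{7}$$

Indeed, the scalar block is bounded by (3). The two mixed blocks each have norm at most $3\sqrt\beta$, and the remaining block has norm at most $\beta$. Choose $\beta$ so that $\eta(\beta)\le1/32$.

We enforce distinctness with commuting operators whose squares vanish, as in multilinear monomial detection [Koutis, 2008]. On $(\mathbb R^2)^{\otimes Q}$, let $N_g$ act as $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ on factor $g$ and as the identity elsewhere. Let $\psi=((1,1)/\sqrt2)^{\otimes Q}$. Then $\langle\psi,N_{g_1}\cdots N_{g_{k+1}}\psi\rangle$ equals $2^{-k-1}$ if the groups are distinct, and $0$ otherwise.

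The operator $Z_I=\sum_gDP_{g\cap I}\otimes N_g$ is block diagonal, so $\|Z_I\|\le1$. By (6), the sum in the lemma equals

$$2^{k+1}(B^\top\otimes\psi^\top)\,Z_{I_1}GZ_{I_2}\cdots GZ_{I_k}GZ_{[n]}\,(\xi\otimes\psi),$$

where $G$ acts on the first tensor factor.

Since $N_g^2=0$, we have $Z_IEZ_J=0$. Each of the first $k-1$ copies of $G$ may therefore be replaced by $P_{I_l}(G-E)P_{I_{l+1}}$. By (7), the norm is at most $2^{k+1}10^{3/2}32^{-(k-1)}\le2^{11}16^{-k}$. ∎

## B Proofs for Fresh Vectors

### B.1 Entropy Estimates and Proof of Lemma 3

For an $\mathcal F$-measurable set $I$, let $\mathrm{Def}(I\mid\mathcal F)$ be the expected relative entropy of the law of $A_I$ given $\mathcal F$, with respect to independent $\mathcal N(0,1/n)$ entries. We need three properties.

**(D1)** If $I$ is determined by $\Pi_w$, then $\mathrm{Def}(I\mid\Pi_w,A_{I^c})\le\mathrm{Ent}(\Pi_w)$.

To see this, fix a value $\varpi$ of the trace. The conditional law is the Gaussian law restricted to an event of probability $p_\varpi=\mathbb P(\Pi_w=\varpi\mid A_{I(\varpi)^c})$. The left side thus equals $\sum_\varpi\mathbb E[p_\varpi\ln(1/p_\varpi)]$, and Jensen's inequality gives the claim.

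**(D2)** For discrete $M$, the chain rule gives $\mathrm{Def}(I\mid\mathcal F,M)\le\mathrm{Def}(I\mid\mathcal F)+\mathrm{Ent}(M\mid\mathcal F)$.

**(D3)** If a matrix $\Phi$ is $\mathcal F$-measurable and $\|\Phi\|_F\le R$, then

$$\mathbb E\langle\Phi,H_I\rangle=O\Big(R\sqrt{\mathrm{Def}(I\mid\mathcal F)/n}\Big).$$

To see this, use (F2) conditionally on $\mathcal F$ to couple $A_I$ with a Gaussian matrix $A^\circ$. Then

$$|\mathbb E\langle\Phi,H_I\rangle|=|\mathbb E\langle\Phi,A_I^\top A_I-A^{\circ\top}A^\circ\rangle|\le R\,\mathbb E\big[(\|A_I\|+\|A^\circ\|)\|A_I-A^\circ\|_F\big].$$

Both operator norms have bounded second moments, so Cauchy–Schwarz gives the claim.

If $z$ is tame, there is a constant $R$ such that $\|z\|\le R$ whenever $\|A\|\le3$. Replacing $z$ by $z\mathbf 1\{\|z\|\le R\}$ preserves its measurability, and changes $z$ and every $H_Iz$ by $o(1)$ in $L^1$. In proving Lemmas 3 and 4, we therefore assume $\|z\|\le R$. Implicit constants may depend on $R$.

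**Proof of Lemma 3.** Let $\mathcal F=(\Pi_w,A_{\Gamma^c})$. No row of $\Gamma$ has been read, so $\mathrm{Def}(\Gamma\mid\mathcal F)=0$. Also $z$ is $\mathcal F$-measurable. Applying (D2) and (D3) with $\Phi=\phi z^\top$ gives $\|H_\Gamma z\|_{\mathcal F,h}=O(\sqrt{h/n})$. Take $h=n/\ln n$. ∎

### B.2 A Key Lemma

The next lemma spreads the information held about $A_I$ over many orthogonal directions. The idea of comparing memory with many independent directions appears in Marsden et al. [2022].

**Lemma 5.** *Let $I$ be $\mathcal F$-measurable. Suppose that $X$ and $A_I$ are independent given $\mathcal F$, and that $(\mathcal F,X,A_I)$ determines $A$. Let $z$ be $(\mathcal F,X)$-measurable, with $\|z\|=O(1)$ and $\mathbb E[zz^\top\mid\mathcal F]\preceq\rho\,\mathrm{Id}$. Then for every integer $N\ge1$,*

$$\|H_Iz\|_{(\mathcal F,X),h}=O\bigg(\sqrt{N\rho}+\sqrt{\frac{\mathrm{Def}(I\mid\mathcal F)}{Nn}+\frac hn}\bigg).$$

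**Proof.** Fix an admissible pair $(M,\phi)$. Given $\mathcal F$, draw copies $X_1,\dots,X_N$ of $X$, independent of each other and of $A_I$. Each triple $(\mathcal F,X_j,A_I)$ has the law of $(\mathcal F,X,A_I)$, so it defines copies $z_j,M_j,\phi_j$.

Let $\tilde z_j$ be the component of $z_j$ orthogonal to $z_1,\dots,z_{j-1}$. The second moment bound gives $\mathbb E\|z_j-\tilde z_j\|^2\le N\rho$. Since the $\tilde z_j$ are orthogonal, the matrix $\Phi=\sum_j\phi_j\tilde z_j^\top$ has $\|\Phi\|_F=O(\sqrt N)$.

This matrix is measurable with respect to $\mathcal F'=(\mathcal F,(X_j,M_j)_{j\le N})$. By conditional independence and (D2), $\mathrm{Def}(I\mid\mathcal F')\le\mathrm{Def}(I\mid\mathcal F)+Nh$. Hence (D3) yields

$$\begin{aligned}N\,\mathbb E\langle\phi,H_Iz\rangle&=\mathbb E\langle\Phi,H_I\rangle+\sum_j\mathbb E\langle\phi_j,H_I(z_j-\tilde z_j)\rangle\\&=O\Big(\sqrt{N\big(\mathrm{Def}(I\mid\mathcal F)+Nh\big)/n}+N\sqrt{N\rho}\Big).\end{aligned}$$

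Divide by $N$. ∎

### B.3 Proof of Lemma 4

Put $\delta=(\ln n)^{-(m+2)}$ and $\rho=1/(\delta n)$, so that $\mathrm{Ent}(\Pi_W)\le\delta^7n^2$. Let $\varepsilon_n\to0$ be the value of the seminorm that expresses the freshness of $z$. Put $I=\Gamma(g,\sigma,w')$. Then $I^\circ$ consists of the rows of $I$ that are not read in windows $w'+1,\dots,w$.

**Step 1: Conditional independence.** Fix a value of $\Pi_{w'}$. The event that the trace takes this value is an intersection of one event per segment. Each says that, started from the recorded state, the segment reads the recorded set and ends in the recorded state. Such an event depends only on the rows in the recorded set.

Since $\sigma\cap\sigma'=\emptyset$, no recorded set meets both $I$ and $J$. Thus $A_I$ and $X:=A_J$ are independent given

$$\mathcal C:=(\Pi_{w'},A_{(I\cup J)^c}).$$

Also, $z$ is a function of $(\mathcal C,X)$.

**Step 2: A dialogue.** Imagine a player, Alice, who knows $X$ and all public information. Initially the public information is $\mathcal C$.

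To *pin* means the following. While the conditional covariance of $z$ given the public information has an eigenvalue above $\rho$, Alice takes a publicly chosen top unit eigenvector $v$ and announces $\langle z,v\rangle$ rounded to a multiple of $1/n$. This is a form of the measure decomposition technique; see Eldan [2020].

Alice first pins once. Let $M_0$ be her announcements, and put $\bar z_0=\mathbb E[z\mid\mathcal C,M_0]$.

Partition $[n]$ into at most $2/\delta$ fixed blocks of size at most $\delta n$. Let $I_a$ and $I_a^\circ$ be the intersections of $I$ and $I^\circ$ with block $a$. For each $a$ we consider a separate dialogue, which starts from the public information

$$\mathcal F_1=(\mathcal C,M_0,A_{I\setminus I_a}).$$

By Step 1, revealing $A_{I\setminus I_a}$ does not change the conditional law of $z$.

Alice now knows every row outside $I_a$, and she simulates windows $w'+1,\dots,w$. Round $\nu$ has three parts.

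1. She runs the simulation until it needs an unrevealed row of $I_a$, and announces its index. If window $w$ ends first, she announces "stop".
2. She pins.
3. Unless she has stopped, the requested row becomes public.

Let $\mathcal F_\nu$ be the public information at the start of round $\nu$, and let $U_\nu$ be the set of rows of $I_a$ unrevealed at that time. There are at most $\delta n+1$ rounds. Let $\mathcal F_\infty$ be the final public information, and put $\bar z_a=\mathbb E[z\mid\mathcal F_\infty]$. The final unrevealed set is $I_a^\circ$.

Each message depends on the public information and on only one of $X$ and $A_{I_a}$. These two therefore stay conditionally independent throughout. In particular, part 3 does not change the conditional law of $z$. This has two consequences.

- We have $\operatorname{Cov}(z\mid\mathcal F_\nu)\preceq\rho\,\mathrm{Id}$ for all $\nu$, including $\nu=\infty$.
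- The increment $\Delta_\nu=\mathbb E[z\mid\mathcal F_{\nu+1}]-\mathbb E[z\mid\mathcal F_\nu]$ is a function of $(\mathcal F_\nu,X)$. It has mean zero given $(\mathcal F_\nu,A_{I_a})$.

We set $\Delta_\nu=0$ after the last round.

**Step 3: The conditional mean stays small.** Each announcement made in pinning lowers the trace of the conditional covariance by at least $\rho-n^{-2}\ge\rho/2$ in conditional expectation. No other message raises it in expectation. The expected number of such announcements, including those in $M_0$, is thus at most $2R^2/\rho=2R^2\delta n$.

Alice therefore sends $O(\delta n)$ symbols in expectation, from alphabets of size $O(n)$. The public information determines when the dialogue ends. So, given $(\Pi_{w'},A_{J^c})$, her messages have entropy $O(\delta n\ln n)$, which is at most $n/(\ln n)^m$ for large $n$.

Together with $(\Pi_{w'},A_{J^c})$, these messages determine $\mathcal F_\infty$. Applying freshness with $\phi=\bar z_a/\|\bar z_a\|$ gives

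$$\mathbb E\|\bar z_0\|\le\mathbb E\|\bar z_a\|\le\varepsilon_n,\qquad\sum_\nu\mathbb E\|\Delta_\nu\|^2\le\mathbb E\|\bar z_a\|^2\le R\varepsilon_n.\tag{8}$$

There are about $1/\delta$ blocks, so (8) is not enough. We must also show that $\bar z_a$ is not aligned with the unread rows.

**Step 4: There are few exceptional directions.** We build increasing subspaces $V_\nu$, in the manner of Cuculescu [1971]. At the start of round $\nu$, put

$$\Sigma_\nu=\mathbb E[A_{U_\nu}^\top A_{U_\nu}\mid\mathcal F_\nu].$$

Start from $V_{\nu-1}$, with $V_0=\{0\}$. While some unit vector $v$ orthogonal to the current subspace has $v^\top\Sigma_\nu v>4\delta$, add it to the subspace. Call the result $V_\nu$, and let $V$ be the last of these subspaces.

List the rows of $I_a$ in the order in which they are revealed, followed by the rows of $I_a^\circ$ in index order. Given $(\mathcal F_1,X)$, each index in this list is determined by the earlier rows. The reordering is therefore a bijection that preserves the Gaussian law.

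Let $D_j$ be the expected relative entropy of the $j$th listed row, given $(\mathcal F_1,X)$ and the earlier rows. The chain rule and (D1) give

$$\sum_jD_j\le\delta^7n^2,\qquad\mathrm{Def}(I_a^\circ\mid\mathcal F_\infty)\le\delta^7n^2.\tag{9}$$

For $i\in I_a$, let $V^{(i)}$ be $V_\nu$ for the last round with $i\in U_\nu$. This subspace is determined by $(\mathcal F_1,X)$ and the rows listed before $i$. Sum the inequality $v^\top\Sigma_\nu v>4\delta$ over all added vectors, take expectations, and apply (F3) to each listed row:

$$4\delta\,\mathbb E\dim V\le\mathbb E\sum_{i\in I_a}\|P_{V^{(i)}}a_i\|^2\le2\delta\,\mathbb E\dim V+4\delta^7n.$$

Hence

$$\mathbb E\dim V\le2\delta^6n.\tag{10}$$

**Step 5: Splitting the conditional mean.** Write $\bar z_a=\bar z_0+z_a'+z_a''$, where

$$z_a'=\sum_\nu P_{V_\nu^\perp}\Delta_\nu,\qquad z_a''=\sum_\nu P_{V_\nu}\Delta_\nu.$$

A row $i\in I_a^\circ$ belongs to every $U_\nu$. Using orthogonality of martingale differences in the filtration $(\mathcal F_\nu,A_{I_a})$, and then conditional independence, we get

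$$\begin{aligned}\mathbb E\|A_{I_a^\circ}z_a'\|^2&\le\mathbb E\sum_{i\in I_a}\Big(\sum_\nu\mathbf 1\{i\in U_\nu\}\langle a_i,P_{V_\nu^\perp}\Delta_\nu\rangle\Big)^2\\&=\sum_\nu\mathbb E\big[(P_{V_\nu^\perp}\Delta_\nu)^\top\Sigma_\nu(P_{V_\nu^\perp}\Delta_\nu)\big]\le4\delta R\varepsilon_n.\end{aligned}$$

The last inequality uses the definition of $V_\nu$ and (8). Also $\mathbb E\|z_a'\|^2\le R\varepsilon_n$. In the notation of (6), therefore,

$$\mathbb E\|P_{I_a^\circ}Bz_a'\|^2\le5\delta R\varepsilon_n.\tag{11}$$

If $v$ is added in round $\nu$, then

$$\mathbb E\Big[\sum_{\nu'\ge\nu}\langle v,\Delta_{\nu'}\rangle^2\Bigm|\mathcal F_\nu\Big]\le\operatorname{Var}(\langle v,z\rangle\mid\mathcal F_\nu)\le\rho.$$

Summing over the added vectors and using (10) gives

$$\mathbb E\|z_a''\|^2\le\rho\,\mathbb E\dim V\le2\delta^5.\tag{12}$$

**Step 6: Summing over the blocks.** We have

$$H_{I^\circ}z=H_{I^\circ}\bar z_0+\sum_aH_{I_a^\circ}z_a'+\sum_aH_{I_a^\circ}z_a''+\sum_aH_{I_a^\circ}(z-\bar z_a).$$

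The first term has expected norm $O(\sqrt{\varepsilon_n})$, by (8). By (6), the second has norm at most $\|B\|\big(\sum_a\|P_{I_a^\circ}Bz_a'\|^2\big)^{1/2}$. Its expected norm is thus $O(\sqrt{\varepsilon_n})$, by (11). The third has expected norm $O(\delta^{3/2})$, by (12).

For the last term, apply Lemma 5 to each block, with $\mathcal F=\mathcal F_\infty$, $N=\lceil\delta^4n\rceil$ and $h=\delta^3n$. By (9),

$$\|H_{I_a^\circ}(z-\bar z_a)\|_{(\mathcal F_\infty,X),h}=O(\delta^{3/2}).$$

The pair $(\mathcal F_\infty,X)$ determines $\Pi_w$ and every row outside $I_a^\circ$, hence every row outside $I^\circ$. By monotonicity, the same bound holds for the $\sigma$-field $(\Pi_w,A_{(I^\circ)^c})$. Summing over at most $2/\delta$ blocks, we obtain

$$\|H_{I^\circ}z\|_{(\Pi_w,A_{(I^\circ)^c}),h}=O\big(\sqrt{\varepsilon_n}+\sqrt\delta\big)\to0.$$

Since $h=n/(\ln n)^{3m+6}$, the lemma follows. ∎

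## C Proofs for the Lower Bounds

### C.1 Proof of Proposition 1

Let $\Lambda\ge p$ be a large constant. For each window $w$, partition the rows into the following sets.

- $\mathsf U(w)$ holds the *unread* rows, those with $\tau_w(i)=\emptyset$.
- $\mathsf X(w)$ holds the *heavy* rows, those with $|\tau_w(i)|>\Lambda$.
- For $1\le w'\le w$, $\mathsf L(w,w')$ holds the remaining rows for which the last segment of $\tau_w(i)$ lies in window $w'$.

Then $|\mathsf X(w)|\le pn/\Lambda$ and $|\mathsf L(w,w')|\le\beta n$. For every group $g$,

$$H_g=H_{g\cap\mathsf U(w)}+H_{g\cap\mathsf X(w)}+\sum_{w'\le w}H_{g\cap\mathsf L(w,w')}.\tag{13}$$

Expand each $y_\pi$ from the left. Apply (13) to $H_{g_1}$ with $w=w_0:=W$. In the term with $w'=w_1$, apply (13) to $H_{g_2}$ with $w=w_1$, and continue in this way. Stop expanding a term as soon as an unread or heavy set appears. This produces three kinds of terms.

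**Complete terms.** These never stop. For a fixed sequence $w_1\ge\dots\ge w_k$, Lemma 2 with $I_l=\mathsf L(w_{l-1},w_l)$ bounds their sum over all paths. There are at most $2^{W+k}$ such sequences. On the good event, the complete terms therefore have total norm at most

$$2^{W+11}8^{-k}.\tag{14}$$

Every other term has the form

$$H_{I_1}\cdots H_{I_j}z,\qquad z=H_{g_{j+1}}\cdots H_{g_k}u_{g_{k+1}},\tag{15}$$

with $I_l=g_l\cap\mathsf L(w_{l-1},w_l)$ for $l<j$. The number of these terms does not depend on $n$, $\Lambda$ or $\gamma$. Neither do the implicit constants below.

**Heavy terms.** Here $I_j=g_j\cap\mathsf X(w_{j-1})$. By Cauchy–Schwarz,

$$\|P_{I_j}Bz\|^2\le|I_j|^{1/2}\Big(\sum_{i\in g_j}\langle a_i,z\rangle^4\Big)^{1/2}+\frac{|I_j|}n\|z\|^2.$$

The vector $z$ is independent of $A_{g_j}$, so the sum of fourth powers has expectation $O(1/n)$. By (6), the heavy terms have total expected norm $O(\Lambda^{-1/4})$.

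**Unread terms.** Here $I_j=g_j\cap\mathsf U(w_{j-1})$. By (6), the term (15) equals

$$B^\top DP_{I_1}\,G_1D\,G_2D\cdots G_{j-1}D\,P_{I_j}Bz,\qquad G_l:=P_{I_l}GP_{I_{l+1}}.$$

Say that $i\in I_l$ and $i'\in I_{l+1}$ *collide* if $\tau_{w_{l-1}}(i)\cap\tau_{w_l}(i')\ne\emptyset$. Let $G_l^{\mathrm{col}}$ keep only the blocks of $G_l$ that belong to colliding pairs. By inclusion–exclusion,

$$G_l^{\mathrm{col}}=\sum_{\omega\ne\emptyset}(-1)^{|\omega|+1}P_{Y_\omega}GP_{Y'_\omega}.$$

Here $\omega$ ranges over sets of segments, and $Y_\omega\subseteq I_l$ and $Y'_\omega\subseteq I_{l+1}$ consist of the rows whose types contain $\omega$.

These two sets have size at most $\gamma n$. They lie in different groups, so $P_{Y_\omega}EP_{Y'_\omega}=0$, and (7) applies with $\gamma$ in place of $\beta$. Each row belongs to at most $2^\Lambda$ of the sets. On the good event, for unit vectors $\chi,\chi'\in\mathcal H$,

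$$|\langle\chi,G_l^{\mathrm{col}}\chi'\rangle|\le\eta(\gamma)\sum_\omega\|P_{Y_\omega}\chi\|\,\|P_{Y'_\omega}\chi'\|\le2^\Lambda\eta(\gamma).$$

Take $\gamma$ so small that $2^\Lambda\eta(\gamma)\le1/\Lambda$. Replacing every $G_l$ by $G_l-G_l^{\mathrm{col}}$ then changes the sum of the unread terms by $O(1/\Lambda)$ on the good event.

After this replacement, sort the rows by type. What remains is a sum of vectors

$$H_{\Gamma_1}\cdots H_{\Gamma_j}z,\qquad\Gamma_l=\Gamma(g_l,\sigma_l,w_{l-1}),\tag{16}$$

whose number does not depend on $n$. In each of them, the $\sigma_l$ are fixed sets of segments, consecutive ones are disjoint, and $\sigma_j=\emptyset$. For $l<j$, the last segment of $\sigma_l$ lies in window $w_l$.

Put $z_l=H_{\Gamma_l}\cdots H_{\Gamma_j}z$. This is a tame function of $\Pi_{w_{l-1}}$ and the rows in $g_l,\dots,g_{k+1}$. By Lemma 3, $z_j$ is $1$-fresh for $(\Gamma_j,w_{j-1})$. If $z_{l+1}$ is $m$-fresh for $(\Gamma_{l+1},w_l)$, then Lemma 4 with $w'=w_l$ and $w=w_{l-1}$ shows that $z_l$ is $(3m+6)$-fresh for $(\Gamma_l,w_{l-1})$.

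All levels that occur satisfy $m+3\le4\cdot3^k$. The entropy hypothesis of Lemma 4 therefore holds for large $n$, by (4) and the bound on $S$.

So $z_1$ is fresh for $(\Gamma_1,W)$. The vector $\phi$ is a function of $\Pi_W$, and the sign of $\langle\phi,z_1\rangle$ is a one-bit hint. Hence $\mathbb E|\langle\phi,z_1\rangle|\to0$ for every vector in (16).

**Conclusion.** Combining the three kinds of terms by Markov's inequality gives

$$\limsup_{n\to\infty}\mathbb P\big(|\langle\phi,y_k\rangle|>2^{W+12}8^{-k}\big)=O(\Lambda^{-1/4}).$$

The left side does not depend on $\Lambda$ or $\gamma$. Let $\Lambda\to\infty$. ∎

### C.2 Proof of Theorem 1

Put $t=W+15$, $t'=t+\lceil1/\ln(1/q)\rceil$ and $c_*=28\cdot3^{t'}$. Define

$$v=\sum_{k=t}^{t'}\alpha_ky_k,\qquad s_0^2=\sum_{k\ge0}\alpha_k^2=\frac{q^2}{1-q^2},\qquad s_1^2=\sum_{k=t}^{t'}\alpha_k^2.$$

Then $s_1\ge\sqrt{1-e^{-2}}\,q^ts_0\ge0.92\,q^ts_0$.

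Fix $\zeta>0$. Apply Lemma 1, choosing first $k_0$ and then $Q$ large. For all large $n$, with probability at least $1-\zeta$,

$$0.99s_0\le\frac{\|x^*\|}{\sqrt n}\le1.01s_0,\qquad\|v\|\le1.01s_1,\qquad\frac{\langle x^*,v\rangle}{\sqrt n}\ge0.99s_1^2.\tag{17}$$

Suppose that (17) holds and that $\|\hat x-x^*\|\le\frac12q^t\|x^*\|$. Then $\|\hat x\|\le1.6\sqrt n\,s_0$, and

$$\frac{\langle\hat x,v\rangle}{\sqrt n}\ge0.99s_1^2-\tfrac12(1.01)^2q^ts_0s_1\ge0.4\,q^ts_0s_1.$$

Hence $\langle\phi,v\rangle\ge q^ts_1/4$.

On the other hand, Proposition 1 and Cauchy–Schwarz give $|\langle\phi,v\rangle|\le2^{W+13}8^{-t}s_1$ with probability tending to one. The two bounds together would imply $(8q)^t\le2^{W+15}=2^t$. This is false, because $8q>2$.

Since $\zeta$ is arbitrary, $\mathbb P(\|\hat x-x^*\|>\frac12q^t\|x^*\|)\to1$. Finally, $q^t\ge e^{-\sqrt\lambda\,t}$ and $t\le C(p+1)$ for an absolute constant $C$. ∎

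### C.3 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\lambda\in[1/K,2/K]$ and $p=\sqrt K\ln(1/\epsilon)/(12C)$, and suppose $T\le pn$.

From $\lambda=(1-q)^2/q$ and $q\ge0.38$, we get

$$\lambda s_0^2=\frac{q^{3/2}\sqrt\lambda}{1+q}\ge\frac{\sqrt\lambda}6.$$

Also $f(0)-f(x^*)\le\frac12$ and $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$. By Theorem 1 and (17), with probability tending to one,

$$\frac{f(\hat x)-f(x^*)}{f(0)-f(x^*)}\ge\mu\|\hat x-x^*\|^2\ge\frac{\sqrt\lambda}{25}e^{-2C\sqrt\lambda(p+1)}\ge\frac{e^{-2C}}{25}\epsilon^{3/4}>2\epsilon.\tag{18}$$

Here we used $\sqrt\lambda\ge\sqrt\epsilon$ and $2C\sqrt\lambda\,p\le\frac14\ln\frac1\epsilon$, and we took $\epsilon_0$ small enough.

Now choose $\lambda=2/K$. With probability tending to one, the instance has $L/\mu\le Kn$, and (18) contradicts the assumed guarantee for large $n$. Theorem 1 applies to every sequence of algorithms, so the threshold $n_0$ does not depend on the algorithm. Hence $T>pn=\sqrt{n\kappa}\ln(1/\epsilon)/(12C)$. ∎

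**Proof of Corollary 2.** Start from Assumption 1 with $\lambda=1/K$. For a small $\varrho>0$, form the $2n$ data $(b_ia_i,-1)$ and $((1+\varrho)b_ia_i,+1)$. A read of either datum can be simulated by one read of $(a_i,b_i)$.

Let $F$ be the logistic objective for these data, with regularizer $\frac\mu8\|x\|^2$. With probability tending to one, its components are $\frac12$-smooth. Its condition number is then at most $2/\mu=K\cdot2n$.

The function $\tilde F(x)=4\varrho^{-2}(F(\varrho x)-F(0))$ is $\mu$-strongly convex. We have

$$\ln(1+e^{-u})=\ln2-\tfrac u2+\tfrac{u^2}8+O(u^4).$$

So, for fixed $n$ and $\varrho\to0$, the function $\tilde F$ and its gradient converge to $f-f(0)$ and its gradient. The convergence is uniform over $\|A\|\le3$ and over bounded sets of $x$.

We may therefore choose $\varrho=\varrho_n$ so that, whenever $\|A\|\le3$, the minimizer $\tilde x$ of $\tilde F$ satisfies $\|\tilde x-x^*\|\le1$ and $\tilde F(0)-\tilde F(\tilde x)\le0.6$.

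Let $\hat x$ be the output of the logistic algorithm divided by $\varrho$, and suppose $T\le pn$. Its relative objective gap is at least $\mu\|\hat x-\tilde x\|^2/1.2$. By (18), with probability tending to one, $\mu\|\hat x-x^*\|^2>2\epsilon$, while $\mu\|\tilde x-x^*\|^2\le\lambda/n$. The relative gap therefore exceeds $\epsilon$ for large $n$. This proves the bound for $2n$ data, with the constant $c$ halved. ∎
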